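# SCALE SPACE SURFACES AT SHRINKING BANDWIDTHS: A GAUSSIAN COPULA AND THE RANGE OF THE BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chaudhuri and Marron proved weak convergence of the empirical scale space surface on a fixed compact set of bandwidths, and asked what happens when the smallest bandwidth shrinks. We study this question for the Gaussian kernel and i.i.d. data in any fixed dimension, in density estimation and in regression with bounded responses. The distribution is otherwise arbitrary, and bandwidths and locations may vary over polynomially large ranges. Let $N_n$ be a lower bound for the effective sample size of the windows. If $N_n\ge(\log n)^{1+\epsilon}$, then after a pointwise monotone transformation the surface lies in any given band with asymptotically the same probability as a Gaussian process. Without the transformation, this holds uniformly over distributions if and only if $N_n/(\log n)^3\to\infty$. For bands containing a fixed neighborhood of zero, the bootstrap of the standardized or Studentized surface is uniformly consistent if and only if $N_n/(\log n)^{3/2}\to\infty$. In that range a bootstrap-t version of SiZer has asymptotically exact simultaneous coverage on any nonrandom set of windows.

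## 1 Introduction : Scale Space at Shrinking Bandwidths

In the scale space approach to curve estimation, one examines a kernel estimate at many bandwidths together, and takes its expectation as the target of inference. The method SiZer [Chaudhuri and Marron (1999)] does this by marking the locations and bandwidths at which a derivative differs significantly from zero. Its justification is the main result of Chaudhuri and Marron (2000, Section 3): the centered surface and its bootstrap version converge weakly to a Gaussian process, with no smoothness assumption on the underlying curve. The bandwidths there lie in a fixed compact subset of $(0,\infty)$, and the range $[an^{-\gamma},b]$ was left as an open problem.

Later work has reached much smaller windows. Let $N$ be the effective number of observations in the narrowest window, which is of order $nh^d$ for a regular density on $\mathbb R^d$. Extreme value and multiscale calibrations are available in regular models [see e.g. Dümbgen and Spokoiny (2001), Hannig and Marron (2006), Proksch, Werner and Munk (2018)]. Strong approximation covers $N\gg(\log n)^3$ on the line [Schmidt-Hieber, Munk and Dümbgen (2013)]. Köhne and Mies (2025) remove the lower bound on the scale for multiplicatively weighted scan statistics, with convergence in the upper tail only.

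Results that need no regularity come from the high dimensional central limit theorem. Applied to polynomially many windows, the bounds of Deng and Zhang (2020) and Chernozhukov, Chetverikov, Kato and Koike (2022) justify Efron's bootstrap for $N\gg(\log n)^5$. Lopes and Masini (2026) obtained nearly root-$n$ Gaussian and multiplier bootstrap bounds under arbitrary covariance. Chernozhukov, Chetverikov, Kato and Koike (2026) proved a sharp Gaussian bound, which corresponds to $N\gg(\log n)^3$. Below that level, Gaussian approximation can fail.

We show that the failure lies entirely in the one dimensional marginals, as long as $N\ge(\log n)^{1+\epsilon}$. The dependence across locations and bandwidths remains Gaussian (Theorem 3.1). Using this structure, we prove that the bootstrap is consistent precisely for $N\gg(\log n)^{3/2}$ (Theorem 3.3). Both results concern the Gaussian kernel and bounded responses, and are uniform over distributions. They are also uniform over bands, which for the bootstrap must contain a fixed neighborhood of zero.

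The exponent $3/2$ has a univariate precursor. Hall (1990) found that the bootstrap estimates a tail probability of a mean of $N$ observations with small relative error at deviations $o(N^{1/3})$. Fan, Hall and Yao (2007) studied bootstrap calibration of $p$ individual $t$ tests for $\log p=o(N^{1/2})$. Root likelihood ratios, which resemble our transformation, were used for scans by Rivera and Walther (2013). What we add is the joint distribution of a continuum of dependent windows under an arbitrary law.

Section 2 sets up the surfaces, Section 3 states the main results, and Section 4 applies them to SiZer. All proofs are in Section 5.

## 2 The Scale Space Surface and Its Standardizations

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with a law $P$ on $\mathbb R^d\times[-1,1]$ that may depend on $n$. With $K$ the standard Gaussian density, put
$$\hat f_h(x)=(nh^d)^{-1}\sum_{i=1}^nY_iK\{(x-X_i)/h\}.$$
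This is the kernel density estimate when $Y\equiv1$, and a Priestley-Chao type estimate in general. Fix a multi-index $m$ and let $\psi=\partial^mK$. For a *window* $t=(h,x)$ define
$$\varphi_t=Y\psi\{(x-X)/h\},\qquad N(t)=n\operatorname{Var}\varphi_t,\qquad g_t=\frac{\varphi_t-E\varphi_t}{\sqrt{N(t)}}.$$
We call $N(t)$ the effective sample size. Given a constant $A\ge1$ and a sequence $N_n>0$, our domain is
$$D_n=\{(h,x):\ n^{-A}\le h\le n^A,\ |x|\le n^A,\ N(h,x)\ge N_n\}.$$

The *standardized surface* is
$$S_t=\sum_ig_t(X_i,Y_i)=\frac{\partial^m\hat f_h(x)-\partial^mE\hat f_h(x)}{SD\{\partial^m\hat f_h(x)\}}.$$
Let $Z_t$ be the continuous centered Gaussian process with the same covariance. The *Studentized surface* is
$$T_t=S_t/V_t,\qquad V_t^2=\sum_i\{g_t(X_i,Y_i)-S_t/n\}^2.$$
Thus $T_t$ uses the empirical standard deviation $\widehat{SD}$ in place of $SD$. Ratios with zero denominator are set to zero. The *transformed surface* is
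$$R_t=\operatorname{sgn}(S_t)\sqrt{2I_t(S_t)},\qquad I_t(b)=\sup_{\theta\in\mathbb R}\{\theta b-nE(e^{\theta g_t}-1)\}.$$
For each $t$, this is a nonrandom monotone function of $S_t$.

The bootstrap surfaces $S^*$ and $T^*$ are defined by replacing $P$ with the empirical distribution, and the sample with a resample of size $n$. In particular, $T^*$ is Studentized within the resample. We write $\Pr^*$ for probability given the data. Probabilities of events involving all of $D_n$ may be read as inner or as outer probabilities.

## 3 Approximation of the Empirical Scale Space Surface and Its Derivatives

As the domain grows there need not be a limiting process. We therefore compare the probabilities of lying in a band. Band limits are arbitrary nonrandom functions on $D_n$ and may be infinite. This covers finite dimensional distribution functions, suprema over subsets, and suprema with scale dependent weights.

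**Theorem 3.1 :** *Suppose that $N_n\ge(\log n)^{1+\epsilon}$ for some $\epsilon>0$. Then, as $n\to\infty$,*
$$\sup_P\ \sup_{u,v}\ \big|\Pr(u_t\le R_t\le v_t\ \ \forall t\in D_n)-\Pr(u_t\le Z_t\le v_t\ \ \forall t\in D_n)\big|\to0 .$$

In other words, the surface has asymptotically the copula of $Z$. The next theorem says when the transformation can be omitted. Its sufficiency part can also be derived from Chernozhukov, Chetverikov, Kato and Koike (2026), and we include it for comparison.

**Theorem 3.2 :** *The conclusion of Theorem 3.1 holds with $S$ in place of $R$ if and only if $N_n/(\log n)^3\to\infty$.*

The transformation depends on $P$, but the bootstrap estimates it implicitly.

**Theorem 3.3 :** *We have*
$$\sup_P\ \sup_{u,v\ge1/A}E\big|\Pr{}^*(-u_t\le T_t^*\le v_t\ \ \forall t\in D_n)-\Pr(-u_t\le T_t\le v_t\ \ \forall t\in D_n)\big|\to0$$
*if and only if $N_n/(\log n)^{3/2}\to\infty$. When this condition fails, the convergence already fails for $Y\equiv1$ and $X$ uniform on the unit cube. The same statements hold with $(S,S^*)$ in place of $(T,T^*)$.*

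The two thresholds have a common explanation. At level $v$, the skewness of a window, of order $N^{-1/2}$, changes the logarithm of a tail probability by order $v^3N^{-1/2}$. The bootstrap estimates that skewness with an error of order $N^{-1}$, which leaves $v^3/N$. The relevant levels are of order $\sqrt{\log n}$.

Unlike the regression theorem of Chaudhuri and Marron (2000), our results require bounded responses and center unconditionally on the design. We do not claim that the condition in Theorem 3.1 is necessary.

## 4 Some Applications

Let $D\subseteq D_n$ be nonempty and nonrandom, and let $\omega_t$ be a nonrandom real function on $D$ that is bounded below. Both may depend on $n$. Put $T_{\max}=\sup_{t\in D}(|T_t|-\omega_t)$, and let $\hat q$ be the $(1-\alpha)$-th quantile of its bootstrap version. The choice $\omega=0$ gives a single threshold for the whole SiZer map. The choice $\omega_t=\{2d\log_+(1/h)\}^{1/2}$ gives a calibration of the type introduced by Dümbgen and Spokoiny (2001).

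**Theorem 4.1 :** *Let $0<\alpha<1$ and $N_n/(\log n)^{3/2}\to\infty$. Then $\Pr(T_{\max}\le\hat q)\to1-\alpha$, uniformly in $P$, $D$ and $\omega$.*

The intervals $\partial^m\hat f_h(x)\pm(\hat q+\omega_t)\widehat{SD}$ therefore cover $\partial^mE\hat f_h(x)$ simultaneously with limiting probability $1-\alpha$. On that event, every sign declared significant is correct.

For example, let $Y\equiv1$ and suppose that the law of $X$ dominates a positive multiple of Lebesgue measure on a cube $I$. It may have atoms or singular parts. For $x\in I$ and $h\le b$,
$$\operatorname{Var}\varphi_t\ge ch^d\inf_a\int_{(x-I)/h}(\psi-a)^2\ge c'h^d,$$
because $(x-I)/h$ contains a cube of fixed size with a vertex at the origin. So Theorem 4.1 applies on $[h_n,b]\times I$ whenever $nh_n^d/(\log n)^{3/2}\to\infty$. All our approximations apply to the range $[an^{-\gamma},b]$ of the open problem when $\gamma<1/d$.

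## 5 Appendix : The Proofs

Write $L=\log n$ and $\ell=\log L$, and take $n$ large. Positive constants $C,c$ may change from line to line. These constants, and all $o(1)$ terms, are uniform in $P$ and in the band. "With high probability" means with probability $1-o(1)$. Inequalities between vectors are coordinatewise, and $\bar\Phi$ is the standard normal upper tail.

Lowering $N_n$ only enlarges $D_n$, so in proving convergence we may assume $L^{1+\epsilon}\le N_n\le L^2$. Put $\kappa=2\|\psi\|_\infty N_n^{-1/2}$. Then $|g_t|\le\kappa$ and $c/L\le\kappa\le CL^{-(1+\epsilon)/2}$.

Let $\mu=nP$ and $\hat\mu=\sum_i\delta_{(X_i,Y_i)}$. We write $\mu f$ for an integral and $\|\cdot\|$ for the norm of $L^2(\mu)$. If $|f|\le B$, then
$$Ee^{y(\hat\mu-\mu)f}\le e^{y^2\|f\|^2}\quad\text{for }|y|\le1/B.\tag{1}$$
Applying this to $f$ and $f^2$ shows that each of the bounds
$$|(\hat\mu-\mu)f|\le2\|f\|\sqrt x+2Bx,\qquad\big|\|f\|_{\hat\mu}-\|f\|\big|\le CB\sqrt x\tag{2}$$
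fails with probability at most $2e^{-x}$.

We first treat finite families. A *system* is a family $(e_t)_{t\in\mathcal T}$, with $\mathcal T$ finite, such that
$$\|e_t\|=1,\qquad|e_t|\le C\kappa,\qquad\max_t\sum_r\alpha_{tr}^2\le L^C,\quad\text{where }\alpha_{tr}=\mu|e_te_r|.$$
Put $\rho_{tr}=\mu(e_te_r)$ and $d_{tr}=\|e_t-e_r\|$. Let $Q_t=(\Pi-\mu)e_t$, where $\Pi$ is a Poisson process with intensity $\mu$, and let $Z$ be centered Gaussian with covariance $\rho$. To *levels* $v_t\in[c,C\sqrt L]$ we attach
$$w_t=e^{-v_t^2/2},\qquad\Delta_{tr}=\|v_te_t-v_re_r\|=\{(v_t-v_r)^2+v_tv_rd_{tr}^2\}^{1/2}.$$

The moments $c_{t,k}=\mu e_t^k$, $k\ge2$, satisfy $|c_{t,k}|\le(C\kappa)^{k-2}$ and $|c_{t,k}-c_{r,k}|\le k(C\kappa)^{k-2}d_{tr}$. For $s\in[0,1]$ and $0<v\le C\sqrt L$, define
$$\Gamma_t(\theta)=\sum_{k\ge3}\frac{c_{t,k}\theta^k}{k!},\qquad\Lambda_t(\theta)=\frac{\theta^2}2+s\Gamma_t(\theta),\qquad a_t(v,s)=\min_{\theta>0}\frac{\Lambda_t(\theta)+v^2/2}\theta.$$
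The minimizer $\theta_t$ is the solution of
$$v=\nu_t(\theta):=\theta\Big\{1+2s\sum_{k\ge3}(k-1)c_{t,k}\theta^{k-2}/k!\Big\}^{1/2}.$$
Moreover $a_t=\Lambda_t'(\theta_t)$, $\partial_va_t=v/\theta_t$ and $\partial_sa_t=\Gamma_t(\theta_t)/\theta_t$.

Since $\kappa\sqrt L\to0$, we have $\nu_t'=1+o(1)$ and $|\nu_t(\theta)-\nu_r(\theta)|=o(\theta d_{tr})$ for $\theta\le C\sqrt L$. At the levels $v_t,v_r$ this gives
$$\theta_t=\{1+o(1)\}v_t,\qquad\|\theta_te_t-\theta_re_r\|=\{1+o(1)\}\Delta_{tr}.\tag{3}$$
Write $a_t(v)=a_t(v,1)$. Extend it by $a_t(0)=0$ and, for $v<0$, by taking minus the value of the function for $-e_t$ at $-v$. For $|v|\le C\sqrt L$,
$$a_t'(v)=1+o(1),\qquad|a_t(v)-v|\le C\kappa v^2,\qquad|a_t(v)-a_r(v)|\le C\kappa v^2d_{tr}.\tag{4}$$
When $e_t=g_t$, the events $R_t\le v$ and $S_t\le a_t(v)$ coincide.

Part (a) of our first lemma is a form of the argument of Nazarov (2003).

**Lemma 5.1 :** *(a) Let $Z$ be a centered Gaussian vector with unit variances, and let $v,v'$ be real vectors. If $\bar\Phi(v'_t)\le\lambda\bar\Phi(v_t)$ for all $t$, with $\lambda\ge1$, then $\Pr(Z\not\le v')\le\lambda\Pr(Z\not\le v)$. In particular, $\Pr(Z\le v+y)-\Pr(Z\le v)\to0$ if $\max_t|y_t|(1+|v_t|)\to0$.*

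*(b) For a system with levels, there is a constant $C_1$ such that $\sum w_t\ge L^{C_1}$ implies $\Pr(Z\le v)=o(1)$.*

**Proof :** (a) By continuity we may take $Z$ nonsingular, and we may assume $v'\le v$. The events
$$\{Z_t>v_t,\ \ Z_r-\rho_{tr}(Z_t-v_t)\le v_r\ \ \forall r\ne t\},\qquad t\in\mathcal T,$$
are disjoint. Indeed, two of them together would make each of two positive overshoots smaller than the other. The probability of the $t$-th event is $\bar\Phi(v_t)\Pr(Z_r\le v_r\ \forall r\neq t\mid Z_t=v_t)$, which is the derivative of $\Pr(Z\not\le v)$ with respect to $\log\bar\Phi(v_t)$. These derivatives are thus nonnegative, with sum at most $\Pr(Z\not\le v)$. Integrate along a line in the coordinates $\log\bar\Phi(v_t)$.

(b) The graph with edges $|\rho_{tr}|>L^{-2}$ has degree at most $L^C$. For large $C_1$, some class of a greedy coloring has $\sum\bar\Phi(v_t)\ge L$. In that class, the covariance of two exceedance indicators is the integral of the bivariate normal density over correlations from $0$ to $\rho_{tr}$. It is at most $CL^{-1}\bar\Phi(v_t)\bar\Phi(v_r)$. Apply Chebyshev's inequality to the number of exceedances. □

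The next lemma uses the random partition of Calinescu, Karloff and Rabani (2005) [see also Mendel and Naor (2007)].

**Lemma 5.2 :** *Consider a system with $\sum w_t\le L^C$. There is a random subset $\mathcal T'$ with $\Pr(t\notin\mathcal T')\le C/\ell$ for every $t$, divided into clusters of at most $e^{C\ell^6}$ points, such that $\Delta_{tr}\ge\ell$ between clusters and $\Delta_{tr}\le18\ell^3$ within them.*

**Proof :** Order $\mathcal T_+=\{t:v_t\ge8\ell^3\}$ at random and draw $\varrho$ uniformly from $[\ell^3,2\ell^3]$. Assign $t\in\mathcal T_+$ to the first $r$ with $\Delta_{tr}\le\varrho+\ell$, and keep $t$ only if $\Delta_{tr}\le\varrho$. By the triangle inequality, kept points with different centers are more than $\ell$ apart.

Let $n_t(\varrho)$ count the points of $\mathcal T_+$ within distance $\varrho$ of $t$. Such points have $\rho_{tr}\ge1/2$ when $\varrho\le3\ell^3$, so $n_t(3\ell^3)\le L^C$. Given $\varrho$, the point $t$ is discarded with probability
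$$1-n_t(\varrho)/n_t(\varrho+\ell)\le\log n_t(\varrho+\ell)-\log n_t(\varrho).$$
The average over $\varrho$ is at most $\ell^{-2}\log n_t(3\ell^3)\le C/\ell$.

Now draw $\tau$ uniformly from $[8\ell^3,9\ell^3]$. Remove all points with $v_t\le\tau$ from the clusters above, and form one more cluster from all points of $\mathcal T$ with $v_t\le\tau-\ell$. Its size is at most $e^{41\ell^6}\sum w_t$. □

A nonempty random set of violated constraints, independent of $\mathcal T'$, misses $\mathcal T'$ with probability at most $C/\ell$. By averaging, we can therefore fix one realization of $\mathcal T'$ that changes any two given band probabilities by $O(1/\ell)$. We call this *thinning*.

The following lemma is the main step. It uses Slepian interpolation with a smooth maximum, as in Chernozhukov, Chetverikov and Kato (2013), and cumulant expansions of the kind in Barbour (1986). The higher cumulant terms are not small here. We cancel them by moving the thresholds along the interpolation.

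**Lemma 5.3 :** *Consider a system with $\sum w_t\le L^C$, partitioned into clusters with $\Delta_{tr}\ge\ell/2$ between clusters and $\Delta_{tr}\le C\ell^3$ within them. Let $\bar v_t$ be $\ell^3$ plus the largest level in the cluster of $t$. Let $Z'$ be centered Gaussian with unit variances and independent clusters, and suppose its covariances satisfy $|\rho'_{tr}-\rho_{tr}|\le L^{-c}\bar v_t^{-2}$ within clusters. If $|y_t|\le C\ell/v_t$, then both $\Pr\{Q\le a(v)+y\}$ and $\Pr(Z\le v+y)$ equal $\Pr(Z'\le v+y)+o(1)$.*

**Proof :** *Step 1: smoothing.* Put $\beta_t=\ell^2\bar v_t$ and $\sigma=\kappa\max\beta_t\le L^{-\epsilon/3}$. Let $Q^s$ be the sum of $\sqrt{1-s}\,Z'$ and an independent version of $Q$ with intensity $s\mu$. Define
$$W_t=Q_t^s-a_t(v_t,s)-y_t,\qquad U_t=e^{\beta_tW_t},\qquad U=\sum_tU_t,\qquad F(W)=e^{-U}.$$
Then $Ee^{\theta_tW_t}=w_te^{-\theta_ty_t}\le L^Cw_t$. With $y^0_t=\ell^{3/2}/\beta_t$,
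$$EF(W+y^0)-o(1)\le\Pr(W\le0)\le EF(W-y^0)+o(1).$$
For the first bound, note that $F(W+y^0)\le\exp(-e^{\ell^{3/2}})$ unless $W\le0$. For the second, note that $1-F(W-y^0)\le e^{-\ell^{3/2}}\sum e^{\theta_tW_t}$ when $W\le0$.

At $s=0$, shifts by $\pm2y^0$ are negligible by Lemma 5.1(a). For the assertion about $Q$ it therefore suffices to show that $\frac d{ds}EF(W)=o(1)$, uniformly in $s$ and $y$.

*Step 2: expansions.* For a tuple $\mathbf t=(t_1,\ldots,t_k)$ of bounded length, write $\partial_{\mathbf t}=\prod\partial_{t_i}$, $\beta_{\mathbf t}=\prod\beta_{t_i}$ and $c_{\mathbf t}=\mu\prod e_{t_i}$. If $|\beta_tz_t|\le1/2$ for all $t$, differentiation gives
$$|\partial_{\mathbf t}F(W+z)|\le C\beta_{\mathbf t}e^{-U/4}\prod_{t\in\{t_1,\ldots,t_k\}}U_t.\tag{5}$$
Divide the right side by $\beta_{\mathbf t}$ and sum over tuples. The sum is at most $C$. It is at most $CU_te^{-U/8}$ if one entry is fixed at $t$, and at most $CU_tU_re^{-U/8}$ if two entries are fixed at distinct points $t,r$.

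Let $e=(e_t)$. For smooth $G$ with bounded derivatives, evaluated at $Q^s$ unless otherwise shown, we have the standard Poisson and Gaussian identities
$$\frac d{ds}EG=\int E\Big\{G(Q^s+e)-G-\sum_te_t\partial_tG\Big\}d\mu-\frac12\sum_{t,r}\rho'_{tr}E\partial_t\partial_rG,\tag{6}$$
$$E(Q_t^sG)=s\int e_tE\{G(Q^s+e)-G\}\,d\mu+(1-s)\sum_r\rho'_{tr}E\partial_rG.\tag{7}$$
[See Last and Penrose (2018) for the Poisson parts.]

Fix an integer $J\geq3$ with $\sigma^{J-1}\le L^{-3}$. We shall expand (6), (7), $\Gamma_t$ and $\Lambda'_t$ up to moments of order $J$. By (5), the total remainders are $O(\sigma^{J-1}\max\beta_t^2)=o(1)$. In particular,
$$\frac d{ds}EF=\frac12\sum_{t,r}(\rho_{tr}-\rho'_{tr})E\partial_t\partial_rF+\sum_{k=3}^J\frac1{k!}\Big\{\sum_{\mathbf t\in\mathcal T^k}c_{\mathbf t}E\partial_{\mathbf t}F-\sum_tc_{t,k}\theta_t^{k-1}E\partial_tF\Big\}+o(1).\tag{8}$$

*Step 3: tuples meeting two clusters.* Let $t,r$ lie in different clusters. Since $U_te^{-U_t/8}\le CU_t^{\theta_t/(2\beta_t)}$,
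$$E(U_tU_re^{-U/8})\le CEe^{(\theta_tW_t+\theta_rW_r)/2}.$$
The last expectation equals
$$\big(Ee^{\theta_tW_t}Ee^{\theta_rW_r}\big)^{1/2}\exp\Big\{-\frac s2\|e^{\theta_te_t/2}-e^{\theta_re_r/2}\|^2-\frac{1-s}8(\theta_t^2+\theta_r^2)\Big\}.$$
By (3), this is at most $L^C(w_t+w_r)e^{-c\ell^2}$.

For any fixed $B$, each $t$ has at most $L^{C+2B}$ partners with $\alpha_{tr}>L^{-B}$. Summing over pairs in different clusters, we get
$$\sum\alpha_{tr}E(U_tU_re^{-U/8})\le CL^{-B}+L^{C+2B}e^{-c\ell^2}.$$
A tuple containing $t$ and $r$ has $|c_{\mathbf t}|\le\alpha_{tr}$, and $\rho'_{tr}=0$. Taking $B$ large shows that all such tuples contribute $o(1)$ to (8), and likewise to the expansion in Step 5.

Within clusters, the first sum in (8) is $O(L^{-c}\ell^4)$. Hence that whole sum is $o(1)$.

*Step 4: tuples in one cluster.* Put $\delta_t=\ell^3/\bar v_t=\ell^5/\beta_t$. Within a cluster, $d_{tr}\le C\delta_t$. Call numbers $(\lambda_t)$ *regular* if $|\lambda_t|\le C$ and $|\lambda_t-\lambda_r|\le C\delta_t$ within clusters. Call polynomials $q_t(z)$ of bounded degree regular if their coefficients are. Regularity is preserved by sums and products. By (3) and the moment bounds, $\vartheta_t=\theta_t/\beta_t$ is regular, and so is $c_{t,k}\beta_t^{k-2}/\sigma$ for $3\le k\le J$.

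For regular $\lambda$ and a tuple in one cluster,
$$\sum_{i=1}^k\lambda_{t_i}(c_{\mathbf t}-c_{t_i,k})=O(\kappa^{k-2}\delta_{t_1}^2).\tag{9}$$
To see this, note that the polynomial $k\prod x_i-\sum x_i^k$ vanishes together with its gradient on the diagonal. Taylor's formula then gives (9) for constant $\lambda$. The correction for nonconstant $\lambda$ is a sum of products of a factor $O(\delta_{t_1})$ and a factor $O(\kappa^{k-2}\delta_{t_1})$.

Let $\nabla_t=\beta_t^{-1}\sum\partial_r$, with the sum over the cluster of $t$, and define the linear functional
$$\mathcal L(q)=\sum_t\beta_tE\,\partial_tq_t(\nabla_t)F.$$
For regular $q$, (5) gives $|\mathcal L(q)|\le C\max\beta_t^2$. Mixed derivatives are symmetric, so we may symmetrize their coefficients and use (9). For fixed $i\ge0$ and $k\ge2$, the sum over $k$-tuples lying in one cluster satisfies
$$\sum_{\mathbf t}\lambda_{t_1}c_{\mathbf t}E\partial_{\mathbf t}\nabla_{t_1}^iF=\mathcal L\big(\lambda_tc_{t,k}\beta_t^{k-2}z^{k-1+i}\big)+O(\sigma^{k-2}\ell^{10}).\tag{10}$$
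For $k=2$ this also holds with $\rho'$ on the left, because $\rho'_{tr}=1+O(\delta_t^2)$. Substituting (10) into (8) gives
$$\frac d{ds}EF=\sigma\mathcal L\{(z-\vartheta)p\}+o(1),\qquad p_t(z)=\sum_{k=3}^J\frac{c_{t,k}\beta_t^{k-2}}{\sigma\,k!}\,\frac{z^{k-1}-\vartheta_t^{k-1}}{z-\vartheta_t}.\tag{11}$$
The family $p$ is regular.

*Step 5: cancellation.* Apply (7) to $G_t=\lambda_t\partial_t\nabla_t^iF$, with $\lambda$ regular, and sum over $t$. By Steps 2 and 3 and (10),
$$\sum_tE(Q_t^sG_t)=\mathcal L\Big[\lambda_tz^i\Big\{z+s\sum_{k=3}^J\frac{c_{t,k}\beta_t^{k-2}}{(k-1)!}z^{k-1}\Big\}\Big]+O(\ell^{10}).$$
On the left, write $Q_t^s=\Lambda_t'(\theta_t)+y_t+W_t$. Up to $o(1)$, the term $\Lambda_t'(\theta_t)$ contributes the same expression with $z$ replaced by $\vartheta_t$ inside the braces. By (5), the other two terms contribute at most
$$C\sum_tE\{(\beta_t|y_t|+|\log U_t|)U_te^{-U/8}\}=O(\ell^6).$$
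Here we used $\beta_t|y_t|\le C\ell^6$ and
$$U_t|\log U_t|\le\ell^2U_t+U_t^2+Ce^{-\ell^2/2}e^{\theta_tW_t}.$$

Subtracting, we obtain a regular family $\tilde p$ such that, for every regular $q$,
$$\mathcal L\{(z-\vartheta)(1+\sigma\tilde p)q\}=O(\ell^{10}).$$
Choose $q=p\sum_{i<J}(-\sigma\tilde p)^i$. Then $(1+\sigma\tilde p)q=p-p(-\sigma\tilde p)^J$, and so
$$\mathcal L\{(z-\vartheta)p\}=O(\ell^{10})+O(\sigma^J\max\beta_t^2)=O(\ell^{10}).$$
Since $\sigma\ell^{10}\to0$, (11) is $o(1)$.

For the assertion about $Z$, use $Q^s=\sqrt s\,Z+\sqrt{1-s}\,Z'$ with independent summands, and $a_t=\theta_t=v_t$. Only the first sum in (8) appears. Step 3 applies with $s\Delta_{tr}^2/8$ as the first term of the exponent. □

**Lemma 5.4 :** *For any system and any $v_t\in[-\ell,C\sqrt L]$, we have $\Pr\{Q\le a(v)\}-\Pr(Z\le v)\to0$.*

**Proof :** Use the levels $v_t^\circ=\max(v_t,1)$, with their weights $w_t$, and the shifts $y_t=a_t(v_t)-a_t(v_t^\circ)$. By (4), $v^\circ+y=v+O(\kappa\ell^2)$, with equality when $v_t\ge1$.

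If $\sum w_t\le L^{C_1}+1$, thin the system and apply Lemmas 5.3 and 5.1(a), taking $\rho'=\rho$ within clusters. Otherwise choose a subsystem with $L^{C_1}\le\sum w_t\le L^{C_1}+1$. For that subsystem both probabilities are $o(1)$, by the first case and Lemma 5.1(b). The original probabilities are no larger. □

We now reduce the surface to a system. Adjoin to each window $t$ a mirror image with $g_{-t}=-g_t$, so that all bands become one sided.

**Lemma 5.5 :** *There is a map $\pi$ from the windows to a set of at most $n^C$ representative windows such that*
$$\|g_t-g_{\pi t}\|+\|g_t-g_{\pi t}\|_\infty\le CL^{-3}.$$
*Each representative $r$ has a ball $B_r\subset\mathbb R^d$ with $|\varphi_r|\le e^{-L^2/3}$ for $X\notin B_r$, and each point lies in at most $L^C$ of these balls.*

*Further, let $P'$ be any law. Attach to each representative $r$ at most $L^C$ functions that are bounded by $C\kappa$, have integral zero and norm one under $nP'$, and have oscillation at most $e^{-L^2/4}$ on $\{X\notin B_r\}$. These functions form a system for $nP'$.*

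**Proof :** Let $\delta=L^{-3}$. Cover the domain by cells $h\in[h_0,(1+\delta)h_0]$, $x\in x_0+\delta h_0[0,1]^d$, with $h_0$ in a geometric progression of ratio $1+\delta$ and $x_0\in\delta h_0\mathbb Z^d$. Give a cell the ball with center $x_0$ and radius $Lh_0$. There are at most $n^C$ cells, and each point lies in the balls of at most $L^C$ cells.

On a cell, $\varphi_t=Y\psi\{(1+\lambda)(z+\zeta)\}$, where $z=(x_0-X)/h_0$ and $|\lambda|,|\zeta|\le C\delta$. This is analytic in $(\lambda,\zeta)$ on the complex polydisc of radius $1/10$, and is bounded there uniformly in real $z$. Its Taylor polynomial of degree $\lceil L\rceil$ therefore has uniform error at most $n^{-10}$ on the cell.

After centering, this polynomial takes values in a subspace of $L^2(\mu)$ of dimension $k\le L^C$. Let $p_1,\ldots,p_k$ be its coordinates in an orthonormal basis. Classify the windows of the cell by $\lfloor N(t)^{-1/2}/\delta\rfloor$ and by the signs of the polynomials
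$$p_i,\qquad p_i^2-(j\delta/k)^2\sum_lp_l^2\qquad(1\le i\le k,\ 1\le j\le k/\delta).$$
Any $M$ real polynomials of degree at most $M'$ in $d+1$ variables realize at most $(CMM')^{d+1}$ vectors of signs in $\{-,0,+\}$ [Warren (1968), Pollack and Roy (1993)]. So there are at most $L^C$ classes. Within a class, the vectors $p/|p|$ differ by at most $\delta$, and the values of $\varphi_t$ and $N(t)^{-1/2}$ differ by at most $C\delta$. Choose one representative per class, and treat mirror images likewise.

For the last assertion, let $r$ now index the attached functions $e_r$. Since $\sum_rP'(B_r)\le L^C$, at most $L^C$ indices have $P'(B_r)>1/2$, and each contributes at most one to $\sum_r\alpha_{tr}^2$. For the other indices, the zero mean gives $|e_r|\le2\{P'(B_r)/n\}^{1/2}+e^{-L^2/4}$ off $B_r$. Hence
$$\alpha_{tr}\le\|e_t1_{B_r}\|_{nP'}+2P'(B_r)^{1/2}+\sqrt n\,e^{-L^2/4}.$$
Square and sum over $r$, using the bound on the overlap of the balls. □

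For $0\le\gamma\le C\sqrt L$, let $f_{t,\gamma}=g_t-\gamma(g_t^2-1/n)$, and let $\gamma'$ be $\gamma$ rounded down to a multiple of $L^{-3}$. We claim that the sample and $\Pi$ can be coupled so that, with high probability,
$$\sup_{t,\gamma}\big|\hat\mu f_{t,\gamma}-(\Pi-\mu)f_{\pi t,\gamma'}\big|\le C\kappa.\tag{12}$$

The functions involved are $n^C$-Lipschitz in their parameters, so they have $n^{-2}$-nets of size $n^C$ in the supremum norm. By (2) with $x=CL$, replacing $f_{t,\gamma}$ by $f_{\pi t,\gamma'}$ costs $O(L^{-2})$.

Next let $\Pi$ consist of the first $n'$ terms of an i.i.d. sequence extending the sample, where $n'$ is an independent Poisson variable with mean $n$. Given $n'$ with $|n'-n|\le n^{2/3}$, the difference $\xi$ of the two sums satisfies $\log Ee^{\pm y\xi}\le Cn^{-1/3}y^2e^{Cy\kappa}$. This is at most one for $y=cL/\kappa$ with $c$ small. A union bound over the $n^C$ representatives proves (12).

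The same nets and (2) show that, with high probability, uniformly in $t$,
$$|S_t|\le C\sqrt L,\qquad V_t=1+o(1),\qquad\hat\mu g_t^2=1+o(1),\qquad\|g_t-g_{\pi t}\|_{\hat\mu}\le CL^{-5/2}.\tag{13}$$
Dudley's entropy bound gives $E\sup_t|Z_t-Z_{\pi t}|\le CL^{-5/2}$. Consequently, also $\sup|Z_t|\le C\sqrt L$ with high probability.

**Proof of Theorem 3.1 :** Write the band in one sided form, with upper limits $v_t$. We may cap these at $C\sqrt L$. If some $v_t<-\ell$, both probabilities are $o(1)$ by (4) and Chebyshev's inequality.

Otherwise put $\tilde v_r=\inf\{v_t:\pi t=r\}$. The functions $g_r$ form a system by Lemma 5.5. By (4) and (12), outside an event of probability $o(1)$, the event $\{R\le v\}$ lies between the two events $\{Q\le a(\tilde v\pm C\kappa)\}$. Similarly, $\{Z\le v\}$ lies between the two finite dimensional events $\{Z\le\tilde v\pm C\kappa\}$. Since $\kappa\sqrt L\to0$, Lemmas 5.4 and 5.1(a) show that all four probabilities agree up to $o(1)$. □

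**Proof of Theorem 3.2 :** If $N_n/L^3\to\infty$, then (4), used with the actual bound $|g_t|\le CN_n^{-1/2}$, gives $a_t(v)-v=o(L^{-1/2})$ for $|v|\le C\sqrt L$. By the preceding proof and Lemma 5.1(a), this change of limits is negligible.

Now suppose $N_n=O(L^3)$ along a subsequence. Let $Y\equiv1$. Give $X$ a total of $M=\lceil\sqrt n\rceil$ atoms of mass $C_2L^3/n$, equally spaced on a unit segment, and put the remaining mass at distance one from the segment. Take $h=1/n$, and center a window at each of these atoms shifted by $hz$, where $z$ is fixed and $\psi(z)\ne0$. For large $C_2$ these windows belong to $D_n$. Their correlations are $O(L^3/n)$, and $\mu g_t^3\sim\pm(C_2L^3)^{-1/2}$.

Choose $v$ with $M\bar\Phi(v)=1$, so that $v\sim\sqrt L$. Then $v\{a_t(v)-v\}\sim v^3\mu g_t^3/6$ tends to a limit $c_0\ne0$. Apply Theorem 3.1, and Lemma 5.3 with singleton clusters. On these windows,
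$$\Pr\{S\le a(v)\}\to e^{-1},\qquad\Pr\{Z\le a(v)\}\to\exp(-e^{-c_0}).$$
The two limits differ. □

**Proof of Theorem 3.3 :** Put $\eta=L^{3/2}\kappa^2$. Steps 1 to 3 assume only $\eta=O(1)$.

*Step 1: linear constraints.* Cap the one sided limits at $C\sqrt L$. The inequality $T_t\le v$ is equivalent to $S_t\le u(\hat\mu g_t^2)^{1/2}$, where $u=v(1+v^2/n)^{-1/2}$. On (13), this is in turn equivalent to
$$\hat\mu f_{t,\gamma}\le b\quad\text{for all }\lambda\in[\tfrac12,2],\qquad\text{where }\gamma=u\lambda/2,\quad b=u(\lambda+\lambda^{-1})/2.$$
For $S$ there is a single constraint, with $\gamma=0$ and $b=v$.

Let $\Omega$ be the event (13), and put $\hat g_t=(g_t-S_t/n)/V_t$. On $\Omega$, both the $L^2(\hat\mu)$ norm and the supremum norm of $\hat g_t-\hat g_{\pi t}$ are $O(L^{-5/2})$. Thus the reduction above and (12) also hold for the resample, given the data, with the same map $\pi$.

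For each pair $(\pi t,\gamma')$ take the infimum of the corresponding values of $b$. From now on $t$ indexes these finitely many constraints, with functions $g_t$ and $f_t$ and constants $\gamma_t$ and $b_t$. Hats denote bootstrap counterparts. Define
$$\mathcal E(b)=\{(\Pi-\mu)f_t\le b_t\ \forall t\},\qquad\mathcal E^*(b)=\{(\Pi^*-\hat\mu)\hat f_t\le b_t\ \forall t\},$$
where $\Pi^*$ is Poisson with intensity $\hat\mu$. Up to probability $o(1)$, the band event lies between the events $\mathcal E(b\pm C\kappa)$, and its bootstrap version lies between the events $\mathcal E^*(b\pm C\kappa)$.

By Lemma 5.5, the functions $e_t=f_t/\|f_t\|$ form a system, and so do the $\hat e_t$ on $\Omega$. Define levels by $a_t(v_t)=b_t/\|f_t\|$, and $\hat v_t$ likewise. Lemmas 5.4 and 5.1(a) give
$$\Pr\{\mathcal E(b+C\kappa)\}-\Pr\{\mathcal E(b-C\kappa)\}\to0.\tag{14}$$
It remains to compare $\Pr^*\{\mathcal E^*(b)\}$ with $\Pr\{\mathcal E(b)\}$ when $c\le b_t\le C\sqrt L$ and $0\le\gamma_t\le2b_t$.

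As in Lemma 5.4, we may assume $\sum w_t\le L^{C_1}+1$. Thin the system, preserving $\Pr(\mathcal E)$ and $E\Pr^*(\mathcal E^*)$ up to $o(1)$. Deleting constraints can only increase $\Pr^*(\mathcal E^*)$, so this changes it by $o(1)$ in mean. Call the resulting nonrandom clusters $\mathcal C_j$.

*Step 2: the bootstrap levels.* We have
$$v_t^2/2=\sup_\theta\{\theta b_t-\Psi_t(\theta)\},\qquad\Psi_t(\theta)=\mu(e^{\theta f_t}-1-\theta f_t),$$
and similarly with hats. Both levels and both maximizers equal $\{1+o(1)\}b_t$. Expand
$$e^{\theta(x-\gamma_tx^2)}-1-\theta(x-\gamma_tx^2)=\theta^2x^2/2+\sum_{k\ge3}A_kx^k.$$
Here $A_3=\theta^3/6-\theta^2\gamma_t$. Cauchy's estimate on $|x|=1/b_t$ gives $|A_k|\le Cb_t^k$ for $0\le\theta\le2b_t$. The constant $\gamma_t/n$ in $f_t$ affects $\Psi_t$ by $O(n^{-1/3})$. Since $\mu g_t^2=\hat\mu\hat g_t^2=1$, the quadratic terms cancel, and
$$\hat\Psi_t(\theta)-\Psi_t(\theta)=\sum_{k\ge3}A_k(\hat\mu\hat g_t^k-\mu g_t^k)+O(n^{-1/3}).\tag{15}$$

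Define
$$\xi_{t,k}=\frac{(\hat\mu-\mu)g_t^k}{k\kappa^{k-1}},\qquad\Xi_t=\sum_{k\ge2}2^{1-k}|\xi_{t,k}|.$$
On $\Omega$ we have $V_t^2=1+2\kappa\xi_{t,2}+O(L/n)$, and therefore
$$|\hat\mu\hat g_t^k-\mu g_t^k|\le(C\kappa)^{k-1}(|\xi_{t,k}|+|\xi_{t,2}|+n^{-1/2}).$$
The quantity $(v_t^2-\hat v_t^2)/2$ lies between the values of (15) at the two maximizers. Hence
$$|\hat v_t^2-v_t^2|\le Cb_t^3\kappa^2\Xi_t+Cn^{-1/3}.\tag{16}$$

By (1) and convexity, $Ee^{y\Xi_t}\le2e^{y^2}$ for $0\le y\le1/\kappa$. We may thus add to $\Omega$ the requirement $\max\Xi_t\le C\sqrt L$. Then (16) gives $\max|\hat v_t-v_t|=O(1)$ on $\Omega$.

We also need a bound over each cluster. Fix $r\in\mathcal C_j$ and put
$$\Theta_j=\frac{\bar v_r}{\sqrt L}\max_{t\in\mathcal C_j}\sum_{k\ge2}2^{1-k}|\xi_{t,k}-\xi_{r,k}|.$$
The integrand of $\xi_{t,k}-\xi_{r,k}$ is bounded in modulus by $|g_t-g_r|$. Also $\|g_t-e_t\|\le C\kappa\sqrt L$, so that $(\bar v_r/\sqrt L)\|g_t-g_r\|\le CL^{-1/4}$ within the cluster. By (1), $Ee^{\ell^6\Theta_j}\le4|\mathcal C_j|\le e^{C\ell^6}$. Jensen's inequality then bounds every fixed exponential moment of $\Theta_j$.

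Let $\zeta_j=1_\Omega\max_{t\in\mathcal C_j}|\hat v_t^2-v_t^2|$. By (16), $\zeta_j\le C\eta(\Xi_r+\Theta_j)+o(1)$. For every fixed $y>0$, uniformly in $j$, it follows that
$$Ee^{y\zeta_j}=O(1),\qquad\text{and}\qquad Ee^{y\zeta_j}\to1\ \text{ if }\eta\to0.\tag{17}$$
In particular, $\sum\hat w_t\le L^C$ with high probability.

*Step 3: the bootstrap distances.* Let $1\le x\le CL$, and apply (2) to $g_t$, $f_t$, $g_r$, $f_r$ and $e_t-e_r$. On $\Omega$, outside probability $Ce^{-x}$, each of
$$|V_t-1|,\qquad\|\hat f_t-f_t\|_{\hat\mu},\qquad\|\hat e_t-e_t\|_{\hat\mu},\qquad|\hat d_{tr}-d_{tr}|$$
is at most $C\kappa\sqrt x$, each bound leading to the next. Taking $x=CL$ gives $\max|\hat d_{tr}-d_{tr}|=o(1)$ with high probability.

Call $t$ *bad* if $|\hat d_{tr}-d_{tr}|>\kappa\ell^4$ for some $r$ that lies in its cluster or has $d_{tr}\le1$. There are at most $e^{C\ell^6}$ such $r$, so $\Pr(\Omega,\ t\text{ bad})\le e^{-c\ell^8}$. By (17) and the Cauchy-Schwarz inequality,
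$$E\Big(1_\Omega\sum_{t\text{ bad}}\hat w_t\Big)\le L^Ce^{-c\ell^8}\to0.$$
Chernoff's bound therefore allows bad constraints to be deleted or restored, both in $\mathcal E^*$ and in Gaussian events with levels $\hat v$.

For the remaining constraints, $\hat\Delta_{tr}=\{1+o(1)\}\Delta_{tr}+O(1)$. Within clusters, since $\kappa\bar v_t\le CL^{-1/4}$,
$$|\hat\rho_{tr}-\rho_{tr}|\le\kappa\ell^4(d_{tr}+\kappa\ell^4)\le L^{-1/5}\bar v_t^{-2}.$$
So Lemma 5.3 applies given the data, with $\rho'$ equal to the population covariance $\rho$ within clusters. It also applies to the original system. We obtain
$$\Pr(\mathcal E)=\prod_j(1-p_j)+o(1),\qquad\Pr{}^*(\mathcal E^*)=\prod_j(1-\hat p_j)+o_P(1).\tag{18}$$
Here $p_j=\Pr(Z_t>v_t\text{ for some }t\in\mathcal C_j)$, and $\hat p_j$ is the same Gaussian probability evaluated at the levels $\hat v_t$.

*Step 4: sufficiency.* Let $\eta\to0$. Lemma 5.1(a) gives $|\log(\hat p_j/p_j)|\le C\zeta_j$ on $\Omega$. By (17), $E(1_\Omega|\hat p_j-p_j|)=o(1)p_j$, uniformly in $j$.

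Fix $B>0$. If $\sum p_j\le B$, the two products in (18) differ by $o_P(1)$. Otherwise take a subfamily with $B\le\sum p_j\le B+1$, which shows that both are at most $e^{-B}+o_P(1)$. Let $B\to\infty$.

*Step 5: necessity.* Suppose $N_n=O(L^{3/2})$ along a subsequence. Let $Y\equiv1$, let $X$ be uniform on $[0,1]^d$, and choose $h$ with $nh^d=C_2L^{3/2}$. Take $M\sim\sqrt n$ windows of bandwidth $h$, centered on a regular grid in $[1/4,3/4]^d$. They belong to $D_n$ if $C_2$ is large. Index them by $i$. For these windows we may take $\kappa\asymp L^{-3/4}$, so Steps 1 to 3 apply.

Use the band that bounds only $\max_iT_i$, or $\max_iS_i$, from above by its median. This median is $\{1+o(1)\}\sqrt L$, by Chernoff's bound on one side and Lemmas 5.1(b) and 5.4 on the other. By (14), both approximating events have probability tending to $1/2$. In particular $\sum w_t\le L^{C_1}$.

For any fixed $\delta>0$, the constraints with $b_t>(1+\delta)\sqrt L$ have total weight tending to zero, for both sets of levels. Delete them, letting $\delta\to0$ slowly. The remaining constraints have $b_t\sim\sqrt L$, with $\gamma_t\sim\sqrt L/2$ for $T$ and $\gamma_t=0$ for $S$. At both maximizers, $A_3\sim a_*L^{3/2}$, where $a_*=-1/3$ for $T$ and $a_*=1/6$ for $S$. For a constraint $t$ of window $i$, (15) gives on $\Omega$
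$$\frac{v_t^2-\hat v_t^2}2=\chi_i+o(1)(1+\Xi_i),\qquad\chi_i=a_*L^{3/2}(\hat\mu-\mu)\{g_i^3-\tfrac32\mu(g_i^3)g_i^2\}.\tag{19}$$
The $o(1)$ factor has a nonrandom bound, and $|\chi_i|\le C\Xi_i$.

Different windows are nearly orthogonal, so each cluster belongs to a single window $i$. Fix $r\in\mathcal C_j$ and write $Z_t=\rho_{tr}Z_r+Z_t^\perp$. Then
$$p_j=E\bar\Phi(H),\qquad H=\min_{t\in\mathcal C_j}(v_t-Z_t^\perp)/\rho_{tr}.$$
Each $Z_t^\perp$ has standard deviation $O(\ell^3/\sqrt L)$. Thus $H=\{1+o(1)\}\sqrt L$ outside probability $n^{-2}$. By (19), changing $v$ to $\hat v$ decreases $H$ by $\{\chi_i+o(1)(1+\Xi_i)\}/\sqrt L$, which is $O(1)$ on $\Omega$. Hence
$$\hat p_j=p_j\exp\{\chi_i+o(1)(1+\Xi_i)\}+O(n^{-2}).\tag{20}$$

Each $\chi_i$ is a centered i.i.d. sum whose terms are $O(L^{-3/4})$. The covariances between different windows tend uniformly to zero, and the variances tend to
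$$\tau^2=\frac{a_*^2\int(\psi^3-c_\psi\psi^2)^2}{C_2^2\,(\int\psi^2)^3},\qquad c_\psi=\frac{3\int\psi^3}{2\int\psi^2}.$$
This is positive because $\psi$ is continuous and nonconstant. Expanding moment generating functions gives $Ee^{\chi_i}\to e^{\tau^2/2}$, $Ee^{2\chi_i}=O(1)$, and $Ee^{\chi_i+\chi_k}\to e^{\tau^2}$ for $i\ne k$.

The sum of the $p_j$ over any one window is at most $n^{-1/2+o(1)}$, and the same holds for the $\hat p_j$ on $\Omega$. So (18) gives $\sum p_j\to\log2$. By (20), the exponential moments of $\Xi_i$, and Chebyshev's inequality, $\sum\hat p_j\to e^{\tau^2/2}\log2$ in probability. For both approximating events, and hence for the band, the bootstrap probability tends to
$$2^{-\exp(\tau^2/2)}\ne1/2.\qquad\square$$

**Proof of Theorem 4.1 :** Adding a constant to $\omega$ does not change the event, so assume $\inf\omega=0$. For $q\ge1/A$, the event $T_{\max}\le q$ is a band of the kind in Theorem 3.3. By (14), $\Pr(T_{\max}=q)\to0$ uniformly over such $q$.

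The central limit theorem at a window with $\omega_t\le1/A$ gives $\Pr(T_{\max}\le1/A)\le2/A+o(1)$, and we are free to increase $A$. Thus, for fixed $p\in(0,1)$, the $p$-th quantile $q_p$ of $T_{\max}$ eventually exceeds $1/A$. It follows that $\Pr(T_{\max}\le q_p)\to p$, and that $\Pr^*(T^*_{\max}\le q_p)\to p$ in probability. For any small $\delta>0$ we then have $q_{1-\alpha-\delta}\le\hat q\le q_{1-\alpha+\delta}$ with high probability. Let $\delta\to0$. □
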